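# Slow Convergence and Non-Convergence of Randomized Exact Coordinate Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic coordinate descent method (SCDM) can update a coordinate by exact minimization or by a gradient step. From any given point the exact update decreases the objective at least as much, and under weak strong convexity both variants converge linearly. We show that the exact update is nevertheless much worse in the worst case. In terms of the initial distance to a solution, gradient steps have error $O(n/k)$ after $k$ iterations. Suppose that the curvature along each coordinate varies by a factor of at most $1/\mu$. We prove that exact minimization has error $O((n/k)^{\sqrt\mu/(1-\sqrt\mu+\mu)})$, and that the exponent cannot exceed $2\sqrt\mu/(1+\mu)$, even for strongly convex functions of $O(\log k)$ variables. Without the curvature condition the method can fail altogether. We give a smooth convex function of three variables that attains its minimum, and on which, with probability arbitrarily close to one, the objective values stay bounded away from the optimum.

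## 1 Introduction

We study the problem
$$\min_{x\in X} f(x),\qquad X=X_1\times\dots\times X_n, \tag{1}$$
where each $X_i\subseteq\mathbb R$ is a closed interval and $f$ is convex and differentiable. Let $L_i$ be a Lipschitz constant of $\nabla_i f$ along the $i$-th coordinate. Following Ma, Tappenden and Takáč [8], we consider SCDM with two options.

> **Algorithm 1 (SCDM).** At iteration $k$, draw $i\in\{1,\dots,n\}$ uniformly and independently of the past. Obtain $x_{k+1}$ from $x_k$ by changing only the coordinate $x_k^{(i)}$.
>
> **Option I.** Replace it by a minimizer of $f$ over $X_i$, with the other coordinates fixed.
>
> **Option II.** Replace it by the projection of $x_k^{(i)}-\nabla_i f(x_k)/L_i$ onto $X_i$.

In [8] both options are placed in one framework of randomized coordinate feasible descent methods. Both converge linearly under weak strong convexity, which requires $f-f^*$ to be at least $\kappa_f$ times the squared distance to the solution set. These guarantees degenerate as $\kappa_f\to0$, and [8] points out that the available estimates of $\kappa_f$ can be extremely small.

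Option II also has a guarantee that is free of $\kappa_f$. Fix a minimizer $x^*$ and write
$$\xi_k=f(x_k)-f^*,\qquad R_k^2=\sum_{i=1}^nL_i\big(x_k^{(i)}-x^{*(i)}\big)^2 .$$
By Nesterov [10] and Lu and Xiao [7, Theorem 1], Option II satisfies
$$\mathbf E[\xi_k]\le\frac{n}{n+k}\Big(\tfrac12R_0^2+\xi_0\Big). \tag{2}$$
This suggests a question.

> *From the same point, Option I never does worse than Option II. Does it inherit the guarantee (2)?*

We show that it does not, and we determine up to a constant factor the exponent that it does achieve.

### 1.1 Assumptions and Notations

Problem (1) is always assumed to have a solution. Its level sets may be unbounded. We write $e_i$ for the $i$-th unit vector, $\|\cdot\|$ for the Euclidean norm, and $t_\pm=\max\{\pm t,0\}$.

**Assumption 1.** There are constants $L_i>0$ such that, whenever $x,x+te_i\in X$,
$$|\nabla_if(x+te_i)-\nabla_if(x)|\le L_i|t|.$$

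**Assumption 2.** There is $\mu\in(0,1]$ such that, whenever $x,x+te_i\in X$,
$$f(x+te_i)\ge f(x)+t\nabla_if(x)+\tfrac12\mu L_it^2 .$$

Assumption 2 is the coordinate-wise strong convexity of [8], with weights $L_i$ and $\gamma=\mu/2$. It makes the update in Option I unique. If $\mu=1$, the two options coincide. We measure the departure from this case by
$$\eta=\frac{(1-\sqrt\mu)^2}{\sqrt\mu}.$$

### 1.2 Applications

**Quadratic objectives.** For the SVM dual and the least squares Lasso with nonzero data vectors, we may take $\mu=1$. Hence (2) covers both options.

**Composite objectives.** Let $f(x)=h(Ax)+q^Tx$, where $A$ has no zero column and $h$ is $\sigma_h$-strongly convex with an $L_h$-Lipschitz gradient. The assumptions hold with $L_i=L_h\|Ae_i\|^2$ and $\mu=\sigma_h/L_h$. Asymmetric least squares is an example. Our upper bound gives a rate for Option I that involves no Hoffman constant.

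**Regularized loss minimization.** For the logistic or squared hinge loss with regularizer $\frac\lambda2\|x\|^2$, Assumption 2 holds with $\mu=\lambda/\max_iL_i$.

Our negative results concern the classes defined by the assumptions. We do not claim them for each particular loss.

### 1.3 Related work

The standard sublinear bounds for exact coordinate or block minimization depend on the radius of the initial level set [2, 4, 10, 13]. For gradient steps this radius can be avoided [7, 10], and Lee and Wright [6] obtain an $o(1/k)$ rate without bounded level sets. Kamri, Glineur, Hendrickx and Necoara [5] emphasize the difference between bounding the initial distance and bounding all iterates. They study cyclic methods under both conditions by numerical performance estimation.

Under Assumption 2, an exact unconstrained step is a coordinate gradient step with a bounded relative error. Vernimmen and Glineur [16] bound gradient norms for gradient descent with adversarial relative errors. In our setting there is no adversary: one function is fixed in advance, and it must produce bad steps for nearly every sequence of draws.

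Powell's example of failure of coordinate minimization [11] is nonconvex. In the smooth convex example of Bolte and Pauwels [3], the iterates do not converge, but their values tend to $f^*$. We know of no earlier smooth convex example with a minimizer in which the values fail to do so.

Our proofs borrow several ideas:

- The potential in the upper bound is a time-dependent version of the one in [7, 10].
- Inequality (7) is the one-dimensional interpolation inequality of Taylor, Hendrickx and Glineur [15].
- Order-preserving comparison of coordinate methods appears in Rheinboldt [12] and in Saha and Tewari [14].
- The number $2\sqrt\mu/(1+\mu)$ is the classical Kantorovich ratio.
- Convex functions with stationary sequences that are not minimizing are discussed by Auslender and Crouzeix [1].

### 1.4 Contributions

- **A rate in terms of the initial distance.** Under Assumptions 1 and 2, Option I has expected error $O((n/k)^{1/(1+\eta)})$. No growth condition or bounded level set is needed.
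- **A polynomial gap between the two options.** For every $\mu<1$, the exponent cannot exceed $1/(1+\eta/2)$. The examples are strongly convex, so they satisfy all three assumptions of [8].
- **Failure without coordinate-wise strong convexity.** Under Assumption 1 alone, Option I need not converge in value. This happens on $\mathbb R^3$ and cannot happen on $\mathbb R^2$.

### 1.5 Paper Outline

Section 2 states the upper bound, Section 3 the lower bound, and Section 4 the example of non-convergence. Section 5 summarizes the results. The three theorems are proved in Appendix A.

## 2 Convergence Analysis

The proof of (2) uses the fact that Option II cannot move far from $x^*$ in mean square. Option I can move far, but only by decreasing the objective at the same time. Quantifying this exchange gives our first result.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\mu<1$. For every $k\ge0$, Option I satisfies*
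$$\mathbf E[\xi_k]\le\Big(\frac n{n+k}\Big)^{\frac1{1+\eta}}\big(\mu R_0^2+3\xi_0\big),\qquad 
\mathbf E[R_k^2]\le\Big(\frac{n+k}n\Big)^{\frac\eta{1+\eta}}\Big(R_0^2+\frac{4\xi_0}\mu\Big).$$

### 2.1 Comparison with the Results in Related Literature

Let $\bar R$ be the largest distance, in the norm defining $R_k$, between a minimizer and a point of $\{x\in X:f(x)\le f(x_0)\}$. The analysis of Richtárik and Takáč [13], as recorded in [7, Section 3.1], gives
$$\mathbf E[\xi_k]\le \frac{2n\max\{\bar R^2,\xi_0\}}k .$$
It uses only the decrease of $f$ in one step, so it applies to Option I.

This bound has the better exponent. However, $\bar R$ is not controlled by $R_0$ and may be infinite. The next section shows that a loss in the exponent is unavoidable when $\bar R$ is replaced by $R_0$.

## 3 A Polynomial Gap Between the Two Options

**Theorem 4.** *Let $0<\mu<1$ and $\frac{2\sqrt\mu}{1+\mu}<p<1$. For every sufficiently large integer $K$ there are a dimension $n=O(\log K)$, a strongly convex piecewise quadratic function $f$ on $X=\mathbb R^n$, and a point $x_0$ with the following properties.*

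1. *Assumptions 1 and 2 hold with $L_i=1$ and the given $\mu$. Moreover, $R_0=1$ and $\xi_0\le1$.*
2. *With probability at least $1-1/K$, Option I satisfies*
$$\xi_K\ge K^{-p}\qquad\text{and}\qquad\sup_kR_k^2\ge K^{1-p}.$$

*The implied constant and the threshold for $K$ depend only on $\mu$ and $p$.*

The example consists of pairs of variables. Each pair is joined by a quadratic penalty that is soft in one direction and stiff in the other, so exact minimization moves the pair upward more readily than downward. A weak chain couples the pairs. The asymmetry creates a wave that grows as it travels along the chain and carries the iterates away from the minimizer.

### 3.1 Comparison with the Results in Related Literature

On the instance of Theorem 4, the bound (2) gives Option II an expected error of $O(K^{-1}\log K)$. The expected error of Option I is larger by a factor of order at least $K^{1-p}/\log K$. Since $n=O(\log K)$, the bound (2) remains false for Option I even after multiplication by any factor $e^{o(n)}$.

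Let $p^*(\mu)$ be the supremum of the exponents $p$ for which Option I satisfies
$$\mathbf E[\xi_k]\le C(\mu,p)\Big(\frac n{n+k}\Big)^p(R_0^2+\xi_0)$$
on all problems obeying Assumptions 1 and 2. Theorems 3 and 4 give
$$1+\frac\eta2\;\le\;\frac1{p^*(\mu)}\;\le\;1+\eta. \tag{3}$$
For example, $2/3\le p^*(1/4)\le4/5$. As $\mu\to0$, we have $p^*(\mu)=\Theta(\sqrt\mu)$.

## 4 Failure Without Coordinate-wise Strong Convexity

By (3), no uniform polynomial rate survives when Assumption 2 is dropped. In fact convergence itself is lost, on a single function in a fixed dimension.

**Theorem 5.** *There is a convex semialgebraic function $f:\mathbb R^3\to\mathbb R$ with a 1-Lipschitz gradient that attains its minimum, both on $\mathbb R^3$ and on every line parallel to a coordinate axis, and has the following property. For every $\delta>0$ there is a starting point from which Option I satisfies*
$$\mathbf P\big(\xi_k\ge\tfrac15\ \text{ for all }k\big)\ge1-\delta,$$
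*however ties between minimizers are broken.*

On this function Option II converges at the rate (2) from every starting point. Under Option I the three coordinates leapfrog to infinity. Whenever the smallest is drawn it jumps past the other two, and the total decrease of $f$ stays small.

**Remark 6.** Three variables are necessary. Let $X=\mathbb R^2$, let Assumption 1 hold, and suppose that the updates exist and that no iterate is optimal. For $k\ge1$, exactly one partial derivative $\nabla_if(x_k)$ is nonzero. Classify these iterates by the index $i$ and the sign of that derivative.

If the sign is negative, convexity gives $x^{*(i)}>x_k^{(i)}$ and $x_l^{(i)}\ge x_k^{(i)}$ for all $l>k$. The positive case is symmetric. Thus $|x_k^{(i)}-x^{*(i)}|$ is nonincreasing within each of the four classes. It follows that $\xi_k\le R\|\nabla f(x_k)\|$ for a finite $R$ that depends on the run.

Almost surely, the coordinate with the nonzero derivative is drawn infinitely often. Each such draw decreases $f$ by at least $\|\nabla f(x_k)\|^2/(2L_i)$. Hence $\xi_k\to0$ almost surely.

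**Remark 7.** Theorems 4 and 5 hold deterministically for the cyclic order. In Appendix A.2, replace $T$ by $N/n$; every window is then regular for large $m$. In Appendix A.3, every waiting time is at most 3.

## 5 Summary

Exact coordinate minimization is the best update for a single iteration, but it does not inherit the $O(n/k)$ guarantee of the coordinate gradient step. Its worst-case exponent is less than one for every $\mu<1$, and is of order $\sqrt\mu$. Without coordinate-wise strong convexity, it can fail to minimize a smooth convex function of three variables. We have not found the exact value of $p^*(\mu)$: the bounds (3) determine $1/p^*(\mu)-1$ only up to a factor of two.

## A Proofs

### A.1 Proof of Theorem 3

Rescale the coordinates so that $L_i=1$, and put $\tau=\mu^{-1/2}$. Since $1+\eta=\tau(1-\sqrt\mu+\mu)$, we have
$$\tfrac34\tau\le1+\eta\le\tau. \tag{4}$$

Condition on $x_k=x$. Let $h_i$ be the step taken if coordinate $i$ is drawn, and define
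$$d_i=f(x)-f(x+h_ie_i),\qquad q_i=\nabla_if(x+h_ie_i),$$
$$g_i=\nabla_if(x)-q_i,\qquad b_i=d_i+q_ih_i .$$
Put $D=\sum_id_i$ and $B=\sum_ib_i$.

Optimality of the step gives $q_i(y-x^{(i)}-h_i)\ge0$ for all $y\in X_i$. The choice $y=x^{(i)}$ shows that $b_i\le d_i$. The choice $y=x^{*(i)}$ shows that $q_i(x^{(i)}-x^{*(i)})\le d_i-b_i$. By convexity,
$$\xi_k\le\langle\nabla f(x),x-x^*\rangle\le\langle g,x-x^*\rangle+D-B. \tag{5}$$

**One coordinate.** We claim that
$$h_i^2\le2\tau^2b_i,\qquad (h_i+\tau g_i)^2\le2\tau\eta\,b_i. \tag{6}$$
This is trivial if $h_i=0$. Otherwise, for $t\in[0,1]$, let
$$\varphi(t)=\frac{q_i-\nabla_if(x+(1-t)h_ie_i)}{h_i}.$$
Then $\varphi(0)=0$, the difference quotients of $\varphi$ lie in $[\mu,1]$, and $b_i=h_i^2\int_0^1\varphi(t)\,dt$. Put $r=\varphi(1)=-g_i/h_i\in[\mu,1]$. Integrating $\varphi(t)\ge\max\{\mu t,\,r-1+t\}$ gives
$$\frac{2b_i}{h_i^2}\ge\mu+\frac{(r-\mu)^2}{1-\mu}. \tag{7}$$
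This proves the first inequality in (6). The second follows from (7) and
$$(r-\sqrt\mu)^2\le(1-\sqrt\mu)^2\Big(\mu+\frac{(r-\mu)^2}{1-\mu}\Big),\qquad r\in[\mu,1].$$
The last inequality holds because the left side minus the right side is a convex quadratic in $r$ that vanishes at $r=\mu$ and $r=1$.

**One iteration.** Let $\mathbf E_k$ denote the conditional expectation. By (5), (6) and $B\le D$, for every $s>0$,
$$\begin{aligned}
n\big(\mathbf E_k[R_{k+1}^2]-R_k^2\big)
&=2\langle h+\tau g,x-x^*\rangle-2\tau\langle g,x-x^*\rangle+\|h\|^2\\
&\le2R_k\sqrt{2\tau\eta D}-2\tau\xi_k+2\tau(D-B)+2\tau^2B\\
&\le\frac\eta sR_k^2-2\tau\xi_k+2\tau(s+\tau)D .
\end{aligned}$$
Substituting $D=n(\xi_k-\mathbf E_k[\xi_{k+1}])$ gives
$$\mathbf E_k\big[R_{k+1}^2+2\tau(s+\tau)\xi_{k+1}\big]\le\Big(1+\frac\eta{ns}\Big)R_k^2+2\tau\Big(s+\tau-\frac1n\Big)\xi_k. \tag{8}$$

**The potential.** Let $s_k=(1+\eta)(1+k/n)$ and $\Phi_k=R_k^2+2\tau(s_k+\tau)\xi_k$. We have $s_{k+1}-1/n=s_k+\eta/n$, and (4) gives $s_{k+1}\le s_k+\tau$. Hence (8) with $s=s_{k+1}$ yields
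$$\mathbf E_k[\Phi_{k+1}]\le\Big(1+\frac{\eta}{(1+\eta)(n+k+1)}\Big)\Phi_k .$$
Since $\sum_{j=1}^k(n+j)^{-1}\le\log(1+k/n)$, it follows that
$$\mathbf E[\Phi_k]\le(1+k/n)^{\eta/(1+\eta)}\Phi_0 .$$
By (4), $\Phi_0\le R_0^2+4\tau^2\xi_0$ and $\Phi_k\ge R_k^2+\frac32\tau^2(1+k/n)\xi_k$. Both claims follow. ∎

### A.2 Proof of Theorem 4

In this proof, subscripts on vectors in $\mathbb R^m$ denote coordinates. Inequalities and absolute values of such vectors are componentwise. Implied constants depend only on $\mu$ and $p$, and the integer $m$ is taken sufficiently large.

**Step 1: parameters.** Choose $\sigma\in(\mu,1)$ with $2\sqrt\sigma/(1+\sigma)<p$. For $\omega>0$ slightly smaller than $(1-\sqrt\sigma)/(1+\sqrt\sigma)$, we have
$$\sigma\,\frac{1+\omega}{1-\omega}<\frac{1-\omega}{1+\omega},\qquad\frac{1-\omega^2}{1+\omega^2}<p .$$
For $\rho>1$ put
$$\lambda=\rho^{\omega},\qquad\theta=\rho^{-1/\omega},\qquad\chi=\frac{1-\rho\theta}{\rho-\theta}.$$
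Then $1<\lambda<\rho$, $\ \theta<1/\rho$, $\ 0<\chi<1$, and
$$\lambda\theta>(\theta/\lambda)^p. \tag{9}$$

As $\rho\downarrow1$, we have $\chi\to\frac{1-\omega}{1+\omega}$ and $\frac{\lambda\rho-1}{\rho-\lambda}\to\frac{1+\omega}{1-\omega}$. Fix $\rho$ so close to 1 that $\sigma\frac{\lambda\rho-1}{\rho-\lambda}<\chi$. By continuity we can then fix $\lambda'\in(\lambda,\rho)$ and $\delta\in(0,1)$ with
$$\sigma\,\frac{\lambda'\rho-1}{\rho-\lambda'}=\Big(\frac{1-\delta}{1+\delta}\Big)^2\chi. \tag{10}$$
Finally, set
$$n=2m,\qquad N=m^4,\qquad T=\frac N{2n},\qquad\varepsilon=m^{-5},\qquad\kappa=\frac\varepsilon m\Big(\frac\theta\lambda\Big)^m .$$

**Step 2: the function.** For $u\in\mathbb R^m$ and $1\le j<m$, let
$$A_ju=u_j-u_{j+1}/\rho,\qquad B_ju=u_j/\rho-u_{j+1}.$$
Let $H_j$ be the convex function with $H_j(0)=0$ and $H_j'(t)=\min\{t_+,\theta^j\}$. Let $\psi(t)=\frac12t_-^2+\frac\sigma2t_+^2$. For $x=(u,v)\in\mathbb R^{2m}$ define
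$$F_0(u)=\sum_{j=1}^{m-1}\Big(H_j(A_ju)+\tfrac12(B_ju)_+^2\Big),\qquad F(u)=\varepsilon F_0(u)+\frac\kappa2\|u\|^2,$$
$$f(u,v)=F(u)+\sum_{j=1}^m\psi(u_j-v_j).$$

The function $f$ is differentiable, piecewise quadratic and strongly convex, with $x^*=0$ and $f^*=0$. Its curvature along each coordinate lies in $[\sigma,1+5\varepsilon]$. The two coefficients in each $A_j$ and each $B_j$ have opposite signs. Therefore $\nabla_jF(u)$ is nonincreasing in $u_l$ for every $l\ne j$.

**Step 3: the random draws.** Divide the iterations into consecutive windows of length $N$. Within a window, list the draws of $u_j$ and $v_j$ in order, and let $M_j$ be the number of maximal runs of $u_j$ in this list. Call the window *regular* if
$$(1-\delta)T+1\le M_j\le(1+\delta)T\qquad\text{for all }j .$$

The $l$-th draw of a window starts such a run with probability $\frac1{2n}\big(1+(1-2/n)^{l-1}\big)$. Hence $T\le\mathbf E[M_j]\le T+\frac14$. Changing one draw changes $M_j$ by at most 1, so McDiarmid's inequality [9] gives
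$$\mathbf P\big(|M_j-\mathbf E[M_j]|\ge t\big)\le2e^{-2t^2/N}.$$
Taking $t=\delta T/2$, we obtain
$$\mathbf P(\text{a given window is not regular})\le2me^{-\delta^2m^2/32}. \tag{11}$$

**Lemma 8.** *Let $z,s\in\mathbb R^m$ satisfy*
$$\nabla_jF(z+w)+\psi'(s_j)\le0\quad\text{for all }j\text{ and all }w\text{ with }|w|\le N|s|. \tag{12}$$
*If $u,v\ge z$ at the start of a regular window, then $u,v\ge z+T(s-\delta|s|)$ at its end.*

*Proof.* Start an auxiliary process at $(\underline u,\underline v)=(z,z)$. When $u_j$ is drawn, set $\underline u_j=\underline v_j+s_j$. When $v_j$ is drawn, set $\underline v_j=\underline u_j$. Throughout the window, $|\underline u-z|\le N|s|$.

We show by induction that $(u,v)\ge(\underline u,\underline v)$. A draw of $v_j$ preserves this, because Option I sets $v_j=u_j$. On a draw of $u_j$, Option I moves to the zero of the strictly increasing function
$$t\mapsto\nabla_jF(u_1,\dots,t,\dots,u_m)+\psi'(t-v_j).$$
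At $t=\underline v_j+s_j$, the monotonicity from Step 2 bounds this function by
$$\nabla_jF(\underline u_1,\dots,t,\dots,\underline u_m)+\psi'(s_j),$$
which is nonpositive by (12). So the zero is at least $\underline v_j+s_j$, as required.

At the end of the window, each of $\underline u_j$ and $\underline v_j$ equals $z_j+M_js_j$ or $z_j+(M_j-1)s_j$. Regularity gives the conclusion. ∎

**Step 4: segments with a known gradient.** Define $P^i\in\mathbb R^m$ by $P^i_j=\rho^{-|j-i|}$. Let $i_0=\lceil\sqrt m\rceil$ and fix $i$ with $i_0\le i<m$. Write $P^i=P^-+P^+$, where $P^-$ is supported on $j\le i$ and $P^+$ on $j>i$. Then $P^{i+1}=P^-/\rho+\rho P^+$.

Let $\mathcal S_i$ be the segment from $\lambda^iP^i$ to $\lambda^i\lambda'P^{i+1}$. Its points have the form $y=\alpha P^-+\beta P^+$, with $\alpha,\beta=\Theta(\lambda^i)$ and $\alpha\le\beta\le\rho^2\alpha$. Direct substitution gives:

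| | $A_jy$ | $B_jy$ |
|---|---|---|
| $j<i$ | $0$ | $-\alpha(\rho-\rho^{-1})P^i_j$ |
| $j=i$ | $\alpha-\beta/\rho^2\ge0$ | $(\alpha-\beta)/\rho\le0$ |
| $j>i$ | $\beta(1-\rho^{-2})P^i_j$ | $0$ |

We now shift the segment slightly so that the terms of $F_0$ have prescribed derivatives. Define
$$a_j=\begin{cases}\theta^i\,\dfrac{\rho^j-\rho^{-j}}{\rho^i-\rho^{-i}},&0\le j\le i,\\[2mm] \theta^j,&j\ge i,\end{cases}\qquad 
b_j=\begin{cases}0,&0\le j\le i,\\ \chi\,(\theta^i\rho^{i-j}-\theta^j),&j\ge i.\end{cases}$$
For $1\le j\le m$, both $a_j$ and $b_j$ lie in $[0,\theta^iP^i_j]$.

Let $q^i\in\mathbb R^m$ solve $A_jq^i=a_j$ for $1\le j\le i$ and $B_jq^i=b_j$ for $i\le j<m$. The two equations with $j=i$ give $q^i_i=\rho q^i_{i+1}=\theta^i/(1-\rho^{-2})$. The remaining equations determine the other coordinates recursively, and each changes the ratio $q^i_j/P^i_j$ by at most $\rho\theta^i$. Therefore
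$$|q^i|\le O(m\theta^i)\,P^i,\qquad\text{and}\qquad m\theta^i=o(\lambda^i)\ \text{ uniformly for }i\ge i_0. \tag{13}$$

Let $z=y+q^i$ with $y\in\mathcal S_i$. The table and (13) give the following.

- For $j<i$: $\ A_jz=a_j\in[0,\theta^j]$ and $B_jz\le0$.
- For $j=i$: $\ A_jz\ge\theta^i$ and $B_jz\le0$.
- For $j>i$: $\ A_jz\ge\theta^iP^i_j\ge\theta^j$ and $B_jz=b_j\ge0$.

In every case $H_j'(A_jz)=a_j$ and $(B_jz)_+=b_j$. Consequently
$$\nabla_jF_0(z)\le a_j-a_{j-1}/\rho+b_j/\rho-b_{j-1}.$$
This is an equality for $j<m$. For $j=m$, the nonnegative terms $a_m$ and $b_m/\rho$ are absent from the gradient.

Put $G=\theta^i(1-\rho^{-2})$. For $j\le i$, the right side equals $GP^i_j/(1-\rho^{-2i})$. For $j>i$, the terms in $\theta^j$ cancel by the choice of $\chi$, leaving $-\chi\rho GP^i_j$. Thus
$$\nabla F_0(z)\le G\Big(\frac{P^-}{1-\rho^{-2i}}-\chi\rho P^+\Big)\qquad\text{for all }z\in\mathcal S_i+q^i. \tag{14}$$

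**Step 5: moving along a segment.** Take
$$s=\varepsilon G\Big(-(1+\delta)P^-+(1-\delta)\frac{\chi\rho}\sigma P^+\Big).$$
We verify (12) for every $z\in\mathcal S_i+q^i$. By (14) and $\rho^{-2i_0}\to0$,
$$\varepsilon\nabla_jF_0(z)+\psi'(s_j)\le-\delta\min\{\tfrac12,\chi\rho\}\,\varepsilon GP^i_j. \tag{15}$$

If $|w|\le N|s|$, then $|w|\le O(G/m)P^i$. The derivative $\nabla_jF_0$ depends only on the coordinates $j-1,j,j+1$, with a Lipschitz constant $O(1)$. Adjacent entries of $P^i$ differ by the factor $\rho$. So replacing $z$ by $z+w$ changes the left side of (15) by $O(1/m)\,\varepsilon GP^i_j$.

The remaining part of $\nabla_jF$ satisfies
$$\kappa|z_j+w_j|=O(\kappa\lambda^i)P^i_j=O(1/m)\,\varepsilon GP^i_j .$$
Hence (12) holds for large $m$.

By Lemma 8, each regular window advances a lower bound $z\in\mathcal S_i+q^i$ by
$$\Delta=T\varepsilon G\Big(-(1+\delta)^2P^-+(1-\delta)^2\frac{\chi\rho}\sigma P^+\Big).$$
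Equation (10) says that $\Delta$ points along $\mathcal S_i$. More precisely,
$$\lambda^iP^i+J_i\Delta=\lambda^i\lambda'P^{i+1},\qquad J_i=\frac{\lambda^i(1-\lambda'/\rho)}{T\varepsilon G(1+\delta)^2}=\Theta\big(m^2(\lambda/\theta)^i\big).$$

Suppose that $u,v\ge\lambda^iP^i+q^i$. After $\lfloor J_i\rfloor$ regular windows,
$$u,v\ \ge\ \lambda^i\lambda'P^{i+1}+q^i-|\Delta|\ \ge\ \lambda^{i+1}P^{i+1}+q^{i+1}, \tag{16}$$
where we set $q^m=0$. For the last inequality, note that $|q^i|$, $|q^{i+1}|$ and $|\Delta|$ are all $O(m\theta^i)P^{i+1}$. By (13), this is negligible against $(\lambda'-\lambda)\lambda^iP^{i+1}$.

**Step 6: conclusion.** Start from $u=v=\lambda^{i_0}P^{i_0}+q^{i_0}$. Then $\|x_0\|=\Theta(\lambda^{i_0})=e^{o(m)}$ and $f(x_0)=O(\varepsilon)\|x_0\|^2$. Let
$$k^*=N\sum_{i=i_0}^{m-1}\lfloor J_i\rfloor=\Theta\big(m^6(\lambda/\theta)^m\big).$$
By (11), all windows up to time $k^*$ are regular with probability $1-e^{-\Omega(m^2)}$. On this event, repeated use of (16) gives $u_m\ge\lambda^m$ at time $k^*$. Hence
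$$\|x_{k^*}\|^2\ge\lambda^{2m},\qquad f(x_{k^*})\ge\frac\kappa2\lambda^{2m}=\frac{(\lambda\theta)^m}{2m^6}.$$

Given $K$, choose $m$ with $(\lambda/\theta)^{m-1}<K\le(\lambda/\theta)^m$. Then $n=O(\log K)$. For large $K$, we have $k^*\ge K$, and the failure probability is at most $1/K$.

Replace $f$ by the function $x\mapsto f(\|x_0\|x)/\big((1+5\varepsilon)\|x_0\|^2\big)$, and $x_0$ by $x_0/\|x_0\|$. This only rescales the iterates. Since $\sigma/(1+5\varepsilon)\ge\mu$ for large $m$, property 1 holds.

The objective never increases under Option I. Using the strict inequality (9), we conclude that for large $K$,
$$\xi_K\ge\xi_{k^*}\ge(\lambda\theta)^me^{-o(m)}\ge(\theta/\lambda)^{p(m-1)}\ge K^{-p},$$
$$R_{k^*}^2\ge\lambda^{2m}e^{-o(m)}\ge(\lambda/\theta)^{(1-p)m}\ge K^{1-p}.\qquad∎$$

### A.3 Proof of Theorem 5

For $a>0$ let $\phi(a,b)=(b-a)_+^3/a^2$. This is the perspective of $t\mapsto(t-1)_+^3$, so it is convex. On $[1,\infty)^3$ define
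$$U(a,b,c)=\max\{\phi(a,b),\phi(b,c),\phi(c,a)\},\qquad S(a,b,c)=(a+b+c)^{-1/3},$$
and $F=\max\{U+S,\frac14\}$. Set $F=+\infty$ elsewhere. Our function is the Moreau envelope
$$f(x)=\min_y\Big\{F(y)+\tfrac12\|x-y\|^2\Big\}.$$
It is convex and semialgebraic, has a 1-Lipschitz gradient, and is invariant under cyclic shifts of the coordinates. Its minimum $f^*=\frac14$ is attained at $(t,t,t)$ for every $t\ge64/3$.

Any point at which $f$ is at most a given constant lies within a bounded distance of a point at which $F$ is at most that constant. Also, $F\to\infty$ when one coordinate tends to $\pm\infty$ while the other two stay bounded. Hence $f$ is coercive on every line parallel to an axis, and Option I is well defined.

The subgradient inequality gives
$$F(x)-\tfrac12\|g\|^2\le f(x)\le F(x)\qquad\text{for }g\in\partial F(x). \tag{17}$$

**Lemma 9.** *There are absolute constants $C$ and $r_*$ with the following property. Let $x=(a,b,c)$ with $a=r^3$ and $r\ge r_*$. Suppose that $\phi(a,b)$ and $\phi(b,c)$ lie in an interval $I\subseteq[\frac12,2]$. Replace one coordinate of $x$ by any minimizer $t$ of $f$ along that coordinate, and put*
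$$(a',b',c')=(b,c,t),\quad(a,t,c)\quad\text{or}\quad(a,b,t),$$
*according as the first, second or third coordinate was replaced. Then $\phi(a',b')$ and $\phi(b',c')$ lie within $Cr^{-2}$ of $I$.*

*Proof.* Let $Q=[r^3,r^3+10r^2]^3$. For large $r$, differentiation gives three estimates on $Q$.

- The gradients of the three $\phi$-terms and the subgradients of $F$ have norm $O(r^{-2})$. By (17), $0\le F-f\le C_1r^{-4}$ for an absolute constant $C_1$.
- Each partial derivative of $S$ lies in $[-r^{-4},-r^{-4}/20]$.
- Wherever a $\phi$-term has a value in $[\frac14,3]$, both $\partial_2\phi$ and $-\partial_1\phi$ lie in $[r^{-2},7r^{-2}]$. Indeed, if $s$ is its first argument, then $\partial_2\phi=3(\phi/s)^{2/3}$ and $-\partial_1\phi=\partial_2\phi+2\phi/s$.

Let $M=20C_1+1$. In each case we choose a point $t^*$ on the line and describe $U$ for $|t-t^*|\le M$.

1. *First coordinate.* Choose $t^*>c$ with $\phi(c,t^*)=\phi(b,c)$. Then $U=\max\{\phi(b,c),\phi(c,t)\}$.
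2. *Second coordinate.* Choose $t^*\in(a,c)$ with $\phi(a,t^*)=\phi(t^*,c)$. The left side increases in $t^*$ and the right side decreases, so the common value lies between $\phi(a,b)$ and $\phi(b,c)$. Then $U=\max\{\phi(a,t),\phi(t,c)\}$.
3. *Third coordinate.* Choose $t^*>b$ with $\phi(b,t^*)=\phi(a,b)$. Then $U=\max\{\phi(a,b),\phi(b,t)\}$.

At $t^*$, the two displayed terms have a common value in $I$. The gaps between consecutive coordinates there lie between $0.7r^2$ and $1.3r^2$ for large $r$. So for $|t-t^*|\le M$, the point stays in $Q$, the omitted $\phi$-term vanishes, the displayed terms stay in $[\frac14,3]$, and $F=U+S$.

Regard $F$ and $f$ as functions of $t$. On moving from $t^*$ to $t^*+M$, the function $U$ increases by at least $Mr^{-2}$, while $S$ decreases by at most $Mr^{-4}$. On moving from $t^*$ to $t^*-M$, the function $U$ does not decrease, while $S$ increases by at least $Mr^{-4}/20$. In both directions $F$ increases by more than $C_1r^{-4}$. Therefore
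$$f(t^*\pm M)\ge F(t^*\pm M)-C_1r^{-4}>F(t^*)\ge f(t^*).$$
By convexity, every minimizer of $f$ on the line lies within $M$ of $t^*$. The lemma follows with $C=7M$. ∎

Now start from $x_0=(a,b,c)$ with $a=r_0^3$ and $\phi(a,b)=\phi(b,c)=1$, where $r_0$ is large. The triple $(a',b',c')$ in Lemma 9 is a cyclic shift of the next iterate, so the lemma can be applied repeatedly.

A draw of the second or third coordinate of the triple leaves $r$ unchanged. A draw of the first replaces $r$ by
$$b^{1/3}\ge\big(r^3+2^{-1/3}r^2\big)^{1/3}\ge r+\tfrac14 ,$$
and the next coordinate in cyclic order becomes the first.

Split the sequence of draws into phases $j=0,1,2,\dots$, where phase $j$ ends with the first draw, in that phase, of coordinate $1+(j\bmod3)$. The phase lengths $N_j$ are geometric with mean 3. Put
$$Z=C\sum_{j\ge0}\frac{N_j}{(r_0+j/4)^2}.$$
Then $\mathbf E[Z]=O(1/r_0)$. By Markov's inequality, $\mathbf P(Z\le\frac12)\ge1-\delta$ when $r_0$ is large enough.

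Suppose that $Z\le\frac12$. Induction on the iterations, using Lemma 9, shows that $r\ge r_0+j/4$ throughout phase $j$ and that the two $\phi$-values always lie in $[1-Z,1+Z]\subseteq[\frac12,2]$. For large $r_0$ we therefore have, at every iteration,
$$f(x_k)\ge F(x_k)-C_1r_0^{-4}\ge\tfrac12-C_1r_0^{-4}\ge f^*+\tfrac15 .\qquad∎$$
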